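\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{a4wide}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\numberwithin{equation}{section}

\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\G{{\mathbb G}}
\def\DD{{\mathcal D}}
\def\KK{{\mathcal K}}
\def\TT{{\mathcal T}}
\def\UU{{\mathcal U}}
\def\VV{{\mathcal V}}
\def\eps{\varepsilon}
\def\one{{\mathbf 1}}
\DeclareMathOperator{\gen}{gen}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\pk}{pk}

\begin{document}
\title{A converse to the invariance principle for random trees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Running Title: Converse to the invariance principle

\begin{abstract}
Balding, Ferrari, Fraiman and Sued used the majorizing measure condition to
prove an invariance principle for the average distance to a sample of random
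$m$-ary trees, when vertices of generation $k$ have weight $z^k$ and
$z<m^{-3/2}$. The condition gives the principle for every law and every
bi-Lipschitz equivalent distance. We prove the converse on every compact metric
space of Hausdorff dimension larger than two, and show that it can fail in
dimension two. For trees with $m^{-3/2}\le z<1/m$, the principle still holds
for the original distance, but an arbitrarily small bi-Lipschitz change
destroys it. On spaces with $N$ points, we compare the majorizing measure bound
with the largest expected Kolmogorov-Smirnov statistic over all laws, sample
sizes and distances within a factor two. The worst ratio has exact order
$\log^{**}N$, the inverse of the iterated tower function.
\end{abstract}

\section{Introduction}
\label{s1}

A sample of trees cannot be added or averaged, but its distances to a given
tree can. This is the basis of the approach of Balding, Ferrari, Fraiman and
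Sued (2009) to inference on random trees. Let $g_n(y)$ be the average distance
from $y$ to $n$ independent observations, and let $g(y)$ be its expectation.
They proved that $\sqrt n(g_n-g)$ converges to a Gaussian process and proposed
its supremum norm as a Kolmogorov-Smirnov-type statistic. Busch et al (2009)
applied the test to protein families. The same process can be defined on any
compact metric space.

We determine how far the hypothesis behind this invariance principle can be
weakened, when the distance is known only up to constant factors.

Balding et al consider trees with at most $m$ offspring per vertex, and give
weight $z^k$ to each vertex of generation $k$. The distance is finite for
$z<1/m$. Their theorem asks for $z<m^{-3/2}$, which they use to check the
majorizing measure condition. That condition is unchanged when the distance is
replaced by a bi-Lipschitz equivalent one. Hence their proof gives the
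invariance principle for every law and every such distance. We then say that
the principle is \emph{robust}.

We show that on the space of trees the principle is robust if and only if
$z<m^{-3/2}$. For the additive distance of Balding et al an elementary argument
removes the restriction on $z$. But if $z\ge m^{-3/2}$, then for every
$\eps>0$ there is a distance within a factor $1+\eps$ of theirs for which the
principle fails, and the sample can be taken from any nondegenerate
supercritical binomial Galton-Watson law. If $z>m^{-3/2}$ the statistic can be
made to tend to infinity in probability. For summable weights $a_k$ that decay
at most exponentially, the exact condition for robustness is
$a_k=o(m^{-3k/2})$.

This follows from a general converse. On every compact metric space of
Hausdorff dimension larger than two, the invariance principle is robust if and
only if the majorizing measure condition holds. The number two is optimal. We
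construct a space of dimension two on which the principle is robust, although
the majorizing measure integral is unbounded for every measure.

Without an assumption on the dimension there is thus a gap between the
condition and the conclusion, and we find its size on finite spaces. Let
$\gamma$ be the Fernique-Talagrand functional of a space with $N$ points. Let
$\Lambda$ be the best constant in $\E\sup|g_n-g|\le\Lambda/\sqrt n$, for all
$n$, all laws and all distances between the given one and its double. Chaining
gives $\Lambda\le C\gamma$. We prove that
\begin{equation}
\label{intro}
\gamma\;\le\;C\Lambda\log^{**}N,
\end{equation}
and that for every $N$ some space with at most $N$ points attains this order.
Here $\log^{**}$ is the inverse of the iterated tower function: it counts how
many times $\log^*$ must be applied to bring $N$ down to one.

The central limit theorem for Lipschitz processes is due to Jain and Marcus
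(1975) under an entropy condition, and to Heinkel (1977) under a majorizing
measure condition; see also Zinn (1977) and Ledoux and Talagrand (1991).
Entropy conditions are now a usual assumption for data in metric spaces, see
Dubey and M\"uller (2019). Rosenberg and Xu (2020) state a central limit theorem
for distances under compactness alone, through the claim that the entropy
integral is always finite; our examples show that compactness is not enough.
Processes with a prescribed modulus of continuity that violate the central
limit theorem go back to Strassen and Dudley (1969); see also Hahn (1977). In
such examples the probability space can be chosen freely. Here the observations
live in the index space, and the process is a Lipschitz function of the
observation as well. This constraint produces both the critical dimension and
the factor in \eqref{intro}. As far as we know, neither has been noticed
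before. Our main external tools are the packing trees of Talagrand (1987) and
the ultrametric subsets of Mendel and Naor (2013).

In Section~\ref{s2} we fix the notation and decide when the space of trees has
a majorizing measure. In Section~\ref{s3} we construct distances from packing
trees, and in Section~\ref{s4} we prove the converse. Section~\ref{s5} contains
the examples and Section~\ref{s6} the proof of \eqref{intro}.
Section~\ref{s7} gives the consequences for the tests.

\section{Distances and majorizing measures}
\label{s2}

Let $(\KK,d)$ be a compact metric space, $B(y,r)$ its closed balls and
$\|\cdot\|$ the supremum norm of $C(\KK)$. The letter $C$ denotes a universal
constant that may change from line to line. Let $T_1,T_2,\dots$ be i.i.d.\ with
law $\nu$ on $\KK$. For a bounded measurable function $f$ and a continuous
kernel $F:\KK\times\KK\to\mathbb R$ put
\[
\G_nf=\frac1{\sqrt n}\sum_{i=1}^n\big(f(T_i)-\E f(T_i)\big),\qquad
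W_n^F(y)=\G_nF(\cdot,y).
\]
Thus $W_n^d=\sqrt n(g_n-g)$. The finite-dimensional distributions of $W_n^F$
converge to those of a centered Gaussian process $W^F$. We say that the
\emph{invariance principle} holds for $(F,\nu)$ if $W_n^F$ converges weakly in
$C(\KK)$. This is equivalent to tightness, so for fixed $\nu$ such kernels
form a vector space.

A kernel has \emph{finite rank} if it is a finite sum of products $f(x)f'(y)$
of continuous functions. We use the following standard criterion. Suppose that
there are kernels $F_k$ such that
\begin{equation}
\label{approx}
F-F_k\ \hbox{ has finite rank},\qquad
\lim_{k\to\infty}\sup_n\E\|W_n^{F_k}\|=0 .
\end{equation}
Then, uniformly in $n$, $W_n^F$ is close to a compact set with high
probability, and the invariance principle holds for $(F,\nu)$.

A kernel on a product $A\times E\subset\KK\times\KK$ is called
\emph{$L$-Lipschitz} if it is so in each variable. By McShane's extension
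theorem for the sum distance, it extends to an $L$-Lipschitz kernel on
$\KK\times\KK$. Let $\DD_\eps$ be the set of distances $d'$ with
$d\le d'\le(1+\eps)d$.

\begin{definition}
The invariance principle is \emph{robust} on $(\KK,d)$ if it holds for
$(d',\nu)$ for every law $\nu$ and every distance $d'$ bi-Lipschitz equivalent
to $d$.
\end{definition}

\paragraph{The majorizing measure condition}
For a probability $\mu$ and a compact $E\subset\KK$ let
\[
I_\mu(y,\delta)=\int_0^\delta\big[-\log\mu(B(y,r))\big]^{1/2}dr,\qquad
\gamma(E)=\inf_{\mu(E)=1}\,\sup_{y\in E}I_\mu(y,\infty).
\]
The majorizing measure condition asks for a probability $\mu$ on $\KK$ with
\begin{equation}
\label{mm}
\lim_{\delta\to0}\,\sup_{y\in\KK}I_\mu(y,\delta)=0 .
\end{equation}
It implies $\gamma(\KK)<\infty$.

\begin{thm}[see Ledoux and Talagrand (1991), pages 395--396]
\label{lt}
Assume \eqref{mm}. Then every centered, bounded random element of $C(\KK)$ with
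bounded Lipschitz constant satisfies the central limit theorem in $C(\KK)$. In
particular, the invariance principle is robust on $(\KK,d)$.
\end{thm}

\paragraph{The space of trees}
Fix $m\ge2$. The full rooted $m$-ary tree has $m^{k-1}$ vertices in generation
$k\ge1$. A \emph{tree} is a function $x$ from its vertices to $\{0,1\}$ such
that the mother of a present vertex is present. On the set $\TT$ of trees
consider the distance
\begin{equation}
\label{dist}
d(x,y)=\sum_v a_{\gen(v)}\,|x(v)-y(v)|,\qquad
a_k>0,\quad\sum_km^ka_k<\infty .
\end{equation}
It induces the product topology, so $\TT$ is compact. The term of $v$ in
\eqref{dist} has finite rank and contributes at most $a_{\gen(v)}/2$ to
$\E\|W_n^d\|$. By \eqref{approx}, the invariance principle holds for $(d,\nu)$
for all these weights and all laws. Robustness is a different matter. The next
lemma sharpens the one of Balding et al (2009), which gives \eqref{mm} for
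$a_k=z^k$ with $z<m^{-3/2}$.

\begin{lemma}
\label{treemm}
The space $(\TT,d)$ satisfies \eqref{mm} if and only if $m^{3k/2}a_k\to0$.
Moreover, $\gamma(\TT)<\infty$ if and only if $m^{3k/2}a_k$ is bounded.
\end{lemma}

\begin{proof}
Let $q=m^{k-1}$. By Hoeffding's inequality, a maximal subset of $\{0,1\}^q$
with mutual Hamming distances larger than $q/4$ has at least $e^{q/8}$
elements. Use each element as generation $k$ of a tree that is full before
generation $k$ and empty after it. The balls of radius $\delta_k=qa_k/8$ around
these trees are disjoint. Hence every $\mu$ satisfies
\[
\sup_yI_\mu(y,\delta_k)\ge(q/8)^{3/2}a_k .
\]
Since $\delta_k\to0$, both conditions are necessary.

Conversely, let $x^{(k)}$ be the largest tree that agrees with $x$ up to
generation $k$; thus $x^{(0)}$ is the full tree. Let $p_k$ be the proportion of
the vertices of generation $k$ that are in $x^{(k-1)}$ but not in $x$. The
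proportion that are in $x$ is $1-p_1-\dots-p_k$, so $\sum_kp_k\le1$. Also
\[
d(x,x^{(k)})=\sum_{j>k}p_jR_j,\qquad\hbox{where }\ R_j=\sum_{i\ge j}m^{i-1}a_i .
\]
The set $\{x^{(k)}:x\in\TT\}$ has at most $2^{m^k}$ elements. Let $\mu_k$ be
uniform on it and let $\mu=\sum_{k\ge1}2^{-k}\mu_k$. Then
$-\log\mu(B(x,r))\le2m^k$ for $r\ge d(x,x^{(k)})$. Therefore, for every
$k\ge1$,
\[
I_\mu(x,\delta)\le\delta(2m^k)^{1/2}+\sum_{j>k}p_jR_j(2m^j)^{1/2}
\le\delta(2m^k)^{1/2}+C\sup_{i>k}m^{3i/2}a_i .
\]
Both conditions are thus sufficient.
\end{proof}

\section{Packing trees}
\label{s3}

The auxiliary trees of this section are not elements of $\TT$, and we call
their vertices \emph{nodes}. We write $u\prec y$ if $u$ is a strict ancestor of
$y$, and $y\wedge y'$ for the last common ancestor.

\begin{definition}
A \emph{packing tree} is a finite rooted tree whose leaves are distinct points
of $\KK$, and whose internal nodes $u$ carry a radius $r_u>0$ and an integer
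$h_u\ge1$, such that
\begin{enumerate}
\item[(i)] $u$ has at least $2^{h_u}$ children;
\item[(ii)] $r_v\le r_u/2$ for every internal child $v$ of $u$;
\item[(iii)] $d(y,y')\ge r_{y\wedge y'}$ for all leaves $y\ne y'$.
\end{enumerate}
Its \emph{value} is the minimum over the leaves $y$ of
$\sum_{u\prec y}r_u\sqrt{h_u}$. Its \emph{random leaf} is reached from the root
by moving at each step to a uniformly chosen child.
\end{definition}

Let $\pk(E)$ be the supremum of the values of the packing trees with leaves in
$E$.

\begin{thm}[Talagrand, 1987]
\label{tal}
Every finite metric space $E$ satisfies $\gamma(E)\le C\pk(E)$.
\end{thm}

For this formulation see the separated trees in Talagrand (2021), Section 3.1,
or Gu\'edon and Zvavitch (2003), or Borst et al (2021), Theorem 1.3 and the
remark after it. There $h_u$ is replaced by the logarithm of the number of
children. Suppressing the nodes with one child and rounding down the binary
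logarithm only changes the constant.

The inequality extends to compact $E$. Take increasing finite sets with dense
union, asymptotically optimal measures on them, and a weak limit point $\mu$.
Balls are closed, so the portmanteau theorem and Fatou's lemma give
$I_\mu(y',\infty)\le C\pk(E)$ for $y'$ in the union. The bound passes to every
$y\in E$ because $B(y,r)\supset B(y',r-d(y,y'))$.

\begin{lemma}
\label{local}
Let $\kappa(y)=\lim_{\delta\to0}\pk(B(y,\delta))$. If \eqref{mm} fails, then
$\kappa(y_0)>0$ for some $y_0$. If $\gamma(\KK)=\infty$, then
$\kappa(y_0)=\infty$ for some $y_0$.
\end{lemma}

\begin{proof}
Suppose that $\KK$ is covered by $M$ balls, each with $\gamma<b$. The average
$\mu$ of the corresponding measures satisfies
$\sup_yI_\mu(y,\delta)\le\delta\sqrt{\log M}+b$. If $\kappa$ is finite
everywhere, compactness provides such a cover for some $b$, and
$\delta=\diam\KK$ gives $\gamma(\KK)<\infty$. If $\kappa\equiv0$, we obtain a
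measure $\mu_j$ for each $b=1/j$, and $\sum_j2^{-j}\mu_j$ satisfies \eqref{mm}.
\end{proof}

\paragraph{From packing trees to kernels}
Fix a law $\nu$, a Borel set $A\subset\KK$ and an ultrametric $\tau\le d$ on
$A$. For each $r>0$ the \emph{cells}
\[
A(x,r)=\{x'\in A:\tau(x,x')<r\},\qquad x\in A,
\]
form a finite partition of $A$ into relatively open sets. The total mass of the
light cells is
\begin{equation}
\label{w}
w(r,h)=\nu\{x\in A:\nu(A(x,r))\le1/h\}.
\end{equation}
Let $G$ be the centered Gaussian process on $L^2(\nu)$ with
$\E\,G(f)G(f')=\int ff'd\nu$. Functions on $A$ are extended by zero when $G$ is
applied to them. The next proof uses the greedy descent familiar from lower
bounds for Gaussian processes on ultrametric spaces.

\begin{lemma}
\label{kernel}
Consider a packing tree with set of leaves $S$, random leaf $Y$ and radii at
most $\Delta$. There is a $4$-Lipschitz kernel $F$ on $A\times S$ with
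$|F|\le2\Delta$ and
\[
\E\max_{y\in S}G(F(\cdot,y))\ \ge\
\frac12\,\E\sum_{u\prec Y}r_u\sqrt{h_u}\;w(r_u,h_u).
\]
\end{lemma}

\begin{proof}
Fix an internal node $u$. Gather the cells of radius $r_u$ and mass at most
$1/h_u$ into groups, closing a group as soon as its mass reaches $1/h_u$. After
$h_u$ closed groups only null cells can remain. We get disjoint sets
$A_{u,1},\dots,A_{u,h_u}$, possibly empty, each of mass at most $2/h_u$, with
total mass $w(r_u,h_u)$. Thus
\begin{equation}
\label{groups}
\sum_j\nu(A_{u,j})^{1/2}\ge(h_u/2)^{1/2}\,w(r_u,h_u).
\end{equation}
Make a list of vectors in $\{-1,1\}^{h_u}$ in which every vector appears and
whose length is the number of children of $u$. Distribute the entries among the
children by a uniform random permutation, independently for different nodes and
independently of $G$. If the child $v$ receives $\sigma$, put
$f_v=r_u\sum_j\sigma_j\one_{A_{u,j}}$. Let $F(\cdot,y)$ be the sum of the $f_v$
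over the nodes $v$, other than the root, on the path to $y$.

By (ii) and (iii), $|F|\le2\Delta$ and
$|F(x,y)-F(x,y')|\le4r_{y\wedge y'}\le4d(y,y')$. If $r_u>\tau(x,x')$, then
$f_v(x)=f_v(x')$ for all children $v$ of $u$. The other radii on a path add up
to at most $2\tau(x,x')$. Hence $|F(x,y)-F(x',y)|\le4d(x,x')$.

Given $G$, mark at each node $u$ the first entry of the list that maximizes
$\sum_j\sigma_jG(\one_{A_{u,j}})$. Starting at the root, always move to the
child that received the marked entry. Conditionally on $G$ these children are
uniform and independent. So the leaf reached is a copy of $Y$ independent of
$G$, and it satisfies
\[
G(F(\cdot,Y))=\sum_{u\prec Y}r_u\sum_j|G(\one_{A_{u,j}})| .
\]
Take expectations and use \eqref{groups}. Since $\pi^{-1/2}>1/2$, the required
inequality holds on average over the permutations, and hence for one choice of
them.
\end{proof}

\paragraph{From kernels to distances}
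Adding a Lipschitz kernel to a distance may destroy the triangle inequality. On
two separated sets this can be repaired by a Fr\'echet-type embedding.

\begin{lemma}
\label{metric}
Let $d(A,E)\ge\Delta>0$ and let $F$ be a $1$-Lipschitz kernel on $A\times E$
with $|F|\le\Delta/4$. There is a pseudo-distance $\rho\le d$ on $\KK$ equal to
$3\Delta/4+F$ on $A\times E$. For every finite $S\subset E$,
\begin{equation}
\label{bridge}
\E\max_{y\in S}W^\rho(y)\ \ge\ \E\max_{y\in S}G(F(\cdot,y))-\diam S .
\end{equation}
\end{lemma}

\begin{proof}
For $b\in E$ define
\[
\Phi_b(x)=\tfrac34\Delta+F(x,b)\quad(x\in A),\qquad
\Phi_b(y)=\sup_{x\in A}|F(x,y)-F(x,b)|\quad(y\in E).
\]
This function is $1$-Lipschitz on $A$, with values in $[\Delta/2,\Delta]$, and
on $E$, with values in $[0,\Delta/2]$. So it is $1$-Lipschitz on $A\cup E$.
Extend it to $\KK$ with the same constant and put
$\rho(x,y)=\sup_b|\Phi_b(x)-\Phi_b(y)|$. For $x\in A$ and $y\in E$ we have
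$0\le\Phi_b(x)-\Phi_b(y)\le3\Delta/4+F(x,y)$, with equality on the right for
$b=y$.

Write $\rho_y=\rho(\cdot,y)$. For $y\in S$ we can realize $W^\rho$ as
\[
W^\rho(y)=G(F(\cdot,y))+G(\rho_y\one_{A^c})+\tfrac34\Delta\,G(\one_A)
-G(1)\int\rho_y\,d\nu .
\]
The second term is centered and independent of the first, so by Jensen's
inequality it does not decrease the expected maximum. The third is centered and
does not depend on $y$. The fourth differs from a centered variable that does
not depend on $y$ by at most $|G(1)|\diam S$.
\end{proof}

\section{Converse to the invariance principle}
\label{s4}

\begin{definition}
A law $\nu$ is \emph{thick} if there are a Borel set $A_0$ with $\nu(A_0)>0$
and an ultrametric $\tau\le d$ on $A_0$ such that, for each $x\in A_0$,
\[
\nu\{x'\in A_0:\tau(x,x')<r\}=o(r^2)\qquad\hbox{as }r\to0 .
\]
\end{definition}

\begin{thm}
\label{thick}
Let $\nu$ be a thick law on a compact metric space $(\KK,d)$ and let $\eps>0$.
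\begin{enumerate}
\item[(a)] If \eqref{mm} fails, there is $d'\in\DD_\eps$ such that the
invariance principle fails for $(d',\nu)$.
\item[(b)] If $\gamma(\KK)=\infty$, there is $d'\in\DD_\eps$ such that
$\|W_n^{d'}\|\to\infty$ in probability.
\end{enumerate}
\end{thm}

\begin{proof}
Take $y_0$ from Lemma~\ref{local}. In case (a) let $\beta_i=\beta$ for all $i$,
where $0<\beta<\kappa(y_0)$. In case (b) let $\beta_i=i$. Since $\nu$ has no
atoms in $A_0$, the set $A=A_0\setminus B(y_0,2\Delta)$ has positive mass for
some $\Delta>0$. Define $w$ by \eqref{w} for this set. By thickness and
dominated convergence, for each $i$,
\[
\lim_{r\to0}w\big(r,\lceil\beta_i^2/r^2\rceil\big)=\nu(A).
\]

We choose inductively numbers $0<\delta_i\le\min\{\Delta/4,1/i\}$ and packing
trees of value at least $\beta_i$ with leaves $S_i\subset B(y_0,\delta_i)$. We
take $\delta_i$ so small that
\begin{align}
w\big(r,\lceil\beta_i^2/r^2\rceil\big)&\ge\nu(A)/2
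&&\hbox{for }r\le2\delta_i,\label{c1}\\
d(y,y_0)&\ge3\delta_i
&&\hbox{for }y\in(S_1\cup\dots\cup S_{i-1})\setminus\{y_0\}.\label{c2}
\end{align}
The radii of the $i$th tree are at most $2\delta_i$. Replace each $h_u$ by
$\min\{h_u,\lceil\beta_i^2/r_u^2\rceil\}$. The value is still at least
$\beta_i$, because a modified node contributes that much by itself. As $w$ is
nonincreasing in $h$, Lemma~\ref{kernel} and \eqref{c1} give a $4$-Lipschitz
kernel $F_i$ on $A\times S_i$ with
\[
\E\max_{y\in S_i}G(F_i(\cdot,y))\ge\beta_i\,\nu(A)/4 .
\]

Extend $F_i$ to a $4$-Lipschitz kernel on $A\times\KK$. On $A\times E$, where
$E=\bigcup_iS_i$, define
\[
F(x,y)=\tfrac18\big(F_i(x,y)-F_i(x,y_0)\big),\qquad y\in S_i .
\]
The sets $S_i$ can only meet at $y_0$, where $F$ vanishes. We have
$|F(x,y)|\le d(y,y_0)/2\le\Delta/4$. The kernel is $1$-Lipschitz in $x$, and
also in $y$ on each $S_i\cup\{y_0\}$. If $y\in S_i\setminus\{y_0\}$ and
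$y'\in S_j$ with $j>i$, then \eqref{c2} gives
\[
|F(x,y)-F(x,y')|\le\tfrac23\,d(y,y_0)\le d(y,y').
\]
So Lemma~\ref{metric} applies. Subtracting the centered variable
$G(F_i(\cdot,y_0))$ does not change an expected maximum. We obtain one
pseudo-distance $\rho\le d$ such that, for all $i$,
\begin{equation}
\label{big}
\E\max_{y\in S_i}W^\rho(y)\ge\beta_i\,\nu(A)/32-2\delta_i .
\end{equation}
Both $d$ and $d+\eps\rho$ belong to $\DD_\eps$.

(a) If the invariance principle held for both, it would hold for $\rho$. Then
$W^\rho$ would have a continuous version, whose norm is integrable by
Fernique's theorem. By dominated convergence,
$\E\max_{S_i}W^\rho=\E\max_{S_i}(W^\rho-W^\rho(y_0))$ would tend to zero. This
contradicts \eqref{big}.

(b) By \eqref{big}, for $d'=d$ or for $d'=d+\eps\rho$ the variables
$Z_i=\max_{S_i}|W^{d'}|$ have unbounded means. By the Gaussian Poincar\'e
inequality their variances are at most $\sup_y\E W^{d'}(y)^2<\infty$. Hence,
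for every $t$,
\[
\liminf_n\P(\|W_n^{d'}\|>t)\ge\sup_i\P(Z_i>t)=1 .\qedhere
\]
\end{proof}

Thick laws are provided by the following result. Its combination with
Frostman's lemma follows Keleti, M\'ath\'e and Zindulka (2014).

\begin{thm}[Mendel and Naor (2013), Theorem 1.4]
\label{mn}
Let $0<\eta<1$ and $0<\alpha<\infty$. A compact metric space of Hausdorff
dimension at least $\alpha$ has a closed subset of dimension at least
$(1-\eta)\alpha$ that embeds in an ultrametric space with distortion $C/\eta$.
\end{thm}

\begin{thm}
\label{main}
On a compact metric space of Hausdorff dimension larger than two, the
invariance principle is robust if and only if the majorizing measure condition
holds.
\end{thm}

\begin{proof}
Theorem~\ref{mn} gives a compact $A_0$ of dimension larger than some $s>2$, and
an ultrametric $\tau\le d$ on $A_0$ that is bi-Lipschitz equivalent to $d$. By
Frostman's lemma for compact metric spaces (Howroyd, 1995), $A_0$ carries a law
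with $\nu(B(x,r))=O(r^s)$. This law is thick. Apply Theorems~\ref{lt}
and~\ref{thick}.
\end{proof}

We now return to trees. Let $\nu_p$ be the Galton-Watson law in which the root,
and each daughter of a present vertex, is present independently with
probability $p$.

\begin{thm}
\label{trees}
Consider $\TT$ with the distance \eqref{dist}, and assume that
$a_k\ge\theta^k$ for some $\theta\in(0,1)$ and all $k$. Let $1/m<p<1$ and
$\eps>0$. The following are equivalent:
\begin{enumerate}
\item[(a)] $a_k=o(m^{-3k/2})$;
\item[(b)] the invariance principle is robust;
\item[(c)] the invariance principle holds for $(d',\nu_p)$ for every
$d'\in\DD_\eps$.
\end{enumerate}
If $m^{3k/2}a_k$ is unbounded, then $\|W_n^{d'}\|\to\infty$ in probability
under $\nu_p$ for some $d'\in\DD_\eps$. In particular, for $a_k=z^k$ with
$0<z<1/m$, the principle is robust exactly when $z<m^{-3/2}$.
\end{thm}

\begin{proof}
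By Lemma~\ref{treemm} and Theorems~\ref{lt} and~\ref{thick}, it suffices to
show that $\nu_p$ is thick. Put $\tau(x,x')=\theta^k$ if $x$ and $x'$ first
differ in generation $k$. This is an ultrametric, and $\tau\le d$. Let $|x|_k$
be the number of vertices of $x$ in the first $k$ generations, and let
$A_0=\{x:|x|_k/k\to\infty\}$. Since $mp>1$, the generation sizes tend to
infinity with positive probability, so $\nu_p(A_0)>0$. For $x\in A_0$ and
$\theta^{k+1}<r\le\theta^k$,
\[
\nu_p\{x':\tau(x,x')<r\}\le p^{|x|_k}=o(\theta^{2k}).\qedhere
\]
\end{proof}

\section{Examples}
\label{s5}

In Lemma~\ref{kernel} a node $u$ contributes fully when $\nu$ is spread over
$h_u$ cells at scale $r_u$. We now give each node a scale of its own, so that
the only place to find that many cells is below $u$. A law that spreads its
mass there leaves little of it to each child.

\paragraph{One scale for each node}
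Define
\[
M_1=1,\qquad h_u=4^uM_u,\qquad M_{u+1}=M_u+2^{h_u}.
\]
Consider the infinite tree with nodes $1,2,\dots$ and root $1$, in which the
children of $u$ are $M_u+1,\dots,M_{u+1}$. The nodes are thus numbered in
breadth-first order. Given $1\ge c_1\ge c_2\ge\dots>0$, put
$r_u=c_u/\sqrt{h_u}$. Then
\begin{equation}
\label{scales}
r_{u+1}\le r_u/2,\qquad r_u\sqrt{M_u}\le2^{-u},\qquad
r_{u+1}\sqrt{h_u}\le2^{-u}.
\end{equation}
Let $\UU$ be the set of infinite branches, with $d(x,y)=r_{x\wedge y}$ for
$x\ne y$. It is a compact ultrametric space. The set $U_u$ of branches through
$u$ has diameter $r_u$; fix a point $y_u$ in it. By induction on $u$, the sets
$U_u,\dots,U_{M_u}$ form a partition of $\UU$. Since $\sum_ur_u^s<\infty$ for
all $s>0$, the Hausdorff dimension of $\UU$ is zero.

Given a measure $\mu$ of mass at most one, let $y$ be a branch that always
moves to a child $v$ minimizing $\mu(U_v)$. If $u\prec y$ and $r<r_u$, then
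$\mu(B(y,r))\le2^{-h_u}$. The intervals $[r_u/2,r_u)$ are disjoint, so
\begin{equation}
\label{gammalow}
I_\mu(y,r_1)\ge\tfrac12\sqrt{\log2}\,\sum_{u\prec y}c_u .
\end{equation}

Let $F$ be a $1$-Lipschitz kernel on $\UU\times\UU$. For a child $v$ of $u$ put
$f_v=F(\cdot,y_v)-F(\cdot,y_u)$. Write $v(u,y)$ for the child of $u$ on the
branch $y$, and define
\[
F_k(x,y)=\sum_{u\prec y,\ u\ge k}f_{v(u,y)}(x).
\]
Then $F(x,y)=F(x,y_1)+F_1(x,y)$, and every $F-F_k$ has finite rank. In contrast
with \eqref{gammalow}, the numbers $c_u$ do not add up in the empirical
process.

\begin{lemma}
\label{tail}
For every law $\nu$ on $\UU$ and all $n,k\ge1$,
$\E\|W_n^{F_k}\|\le C(2^{-k}+c_k)$.
\end{lemma}

\begin{proof}
For a family of at most $2^h$ functions with $|f|\le r\one_U$, where $h\ge1$,
\begin{equation}
\label{max}
\E\max_f|\G_nf|\le Cr\sqrt{h\,\nu(U)} .
\end{equation}
This follows from symmetrization, the subgaussian maximal inequality given the
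sample, and Jensen's inequality.

Fix $u$ and let $v$ range over its children. Each $f_v$ is $2$-Lipschitz and
bounded by $r_u$. The complement of $U_u$ is the union of the sets $U_j$ with
$u<j\le M_u$. On each of them $f_v$ differs from the constant $f_v(y_j)$ by at
most $2r_{u+1}$. By \eqref{max}, the Cauchy-Schwarz inequality and
\eqref{scales}, the variable $X_u=\max_v|\G_n(f_v\one_{U_u^c})|$ satisfies
\[
\E X_u\le r_u\sum_{u<j\le M_u}\nu(U_j)^{1/2}+Cr_{u+1}\sqrt{h_u}\le C2^{-u}.
\]

Next let $Z_u=\max_v|\G_n(f_v\one_{U_u})|$. By \eqref{max},
$\E Z_u\le Cc_u\,\nu(U_u)^{1/2}$. Changing one observation changes $Z_u$ by at
most $2r_u/\sqrt n$, so the Efron-Stein inequality gives
$\E|Z_u-\E Z_u|\le Cr_u$.

Call $v$ \emph{heavy} if $\nu(U_v)>\nu(U_u)/2$, and \emph{light} otherwise. At
most one child is heavy. Put $Z'_u=|\G_n(f_v\one_{U_u})|$ for that child, and
$Z'_u=0$ if there is none. Then $\E Z'_u\le r_u$.

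The variable $\xi_u=X_u+|Z_u-\E Z_u|+Z'_u$ therefore has mean at most
$C2^{-u}$, and every child $v$ of $u$ satisfies
\[
|\G_nf_v|\le\xi_u+Cc_u\,\nu(U_u)^{1/2}\,\one\{v\hbox{ is light}\}.
\]
Along any branch, the $i$th step to a light child starts at a node with
$\nu(U_u)\le2^{1-i}$. Summing along the branch,
\[
\|W_n^{F_k}\|\le\sum_{u\ge k}\xi_u+Cc_k\sum_{i\ge1}2^{(1-i)/2}.
\]
Take expectations.
\end{proof}

\paragraph{Dimension two}
The assumption on the dimension in Theorem~\ref{main} is optimal.

\begin{thm}
\label{counter}
There is a compact ultrametric space $\KK$ of Hausdorff dimension two with
$\gamma(\KK)=\infty$, on which the invariance principle holds for every law and
every Lipschitz kernel. In particular it is robust.
\end{thm}

\begin{proof}
Construct $\UU$ with $c_u=1/(1+j)$ for the nodes of depth $j$. On
$\VV=\{1,2,3,4\}^{\mathbb N}$, let two sequences that first differ in position
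$k$ be at distance $2^{-k}k^{-2}$. The uniform measure gives a ball of radius
$r\le1/2$ a mass that is at least $r^2$ and is $O(r^s)$ for every $s<2$. So
$\VV$ has Hausdorff dimension two and satisfies \eqref{mm}. Let $\KK$ be the
disjoint union of $\UU$ and $\VV$, with distance one between the two parts. It
has dimension two, and $\gamma(\KK)=\infty$ by \eqref{gammalow}.

Let $F$ be a $1$-Lipschitz kernel. It suffices to treat its restrictions to
$\KK\times\VV$, $\UU\times\UU$ and $\VV\times\UU$, each extended by zero. The
first is covered by Theorem~\ref{lt} in $C(\VV)$.

For the second, move to $y_1$ every observation that falls in $\VV$. This
changes the kernel by $\one_\VV(x)F(y_1,y)$, which has finite rank. Since
$c_k\to0$, Lemma~\ref{tail} and \eqref{approx} apply.

For the third, let $\pi_jx$ consist of the first $j$ terms of $x\in\VV$
followed by ones. The kernel $F(\pi_jx,y)$ has finite rank. The difference
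$F(\pi_jx,y)-F(\pi_{j-1}x,y)$ is bounded by $2^{-j}j^{-2}$, and as a function
of $x$ it is constant on each of $4^j$ cylinders $Q$. The expected norm of its
empirical process is at most $2^{-j}j^{-2}\sum_Q\nu(Q)^{1/2}\le j^{-2}$. This
is summable, so \eqref{approx} applies again.
\end{proof}

\section{Finite spaces}
\label{s6}

On a finite space the invariance principle always holds, and the question is
the size of
\[
\Lambda(\KK)=\sup\big\{\E\|W_n^{d'}\|:\ n\ge1,\ \nu\hbox{ a law on }\KK,\
d'\in\DD_1\big\}.
\]
Define the tower function, its iterates and their inverse by
\[
t_0=1,\quad t_{\ell+1}=2^{t_\ell};\qquad
\omega_0=1,\quad\omega_{j+1}=t_{\omega_j};\qquad
\log^{**}N=\min\{j:\omega_j\ge N\}.
\]
A node of a packing tree has \emph{class} $\ell$ if $t_\ell\le h_u<t_{\ell+1}$.
For a leaf $y$, let $s_\ell(y)$ be the sum of $r_u\sqrt{h_u}$ over its
ancestors of class $\ell$. If $u$ and $u'$ have the same class, then $u'$ has
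more than $h_u$ children. This allows one part of a packing tree to supply the
cells needed by another part.

\begin{lemma}
\label{homog}
There is a universal constant $C_1$ such that every packing tree in a finite
space $\KK$ satisfies $\sum_\ell\min_ys_\ell(y)\le C_1\Lambda(\KK)$.
\end{lemma}

\begin{proof}
Assume $\diam\KK=1$ and write $\Lambda=\Lambda(\KK)$. Taking $n=1$ and $\nu$
uniform on two points at distance one, we see that $\Lambda\ge1/2$. For a
pseudo-distance $\rho\le d$ we have $W_n^\rho=W_n^{d+\rho}-W_n^d$, and so
$\E\|W^\rho\|\le2\Lambda$.

Consider first two packing trees with radii at most $\Delta$, whose sets of
leaves satisfy $d(S,S')\ge\Delta>0$. We claim that
\begin{equation}
\label{two}
\sum_\ell b_\ell\le128\Lambda,\qquad\hbox{where }\
b_\ell=\min_{y\in S\cup S'}s_\ell(y).
\end{equation}
Let $Y\in S$ and $Y'\in S'$ be independent random leaves. Let $r^*_\ell(y)$ be
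the largest radius of an ancestor of $y$ of class $\ell$, or zero if there is
none. In \eqref{w} take $A=S'$, $\tau(x,x')=r_{x\wedge x'}$ and $\nu$ the law
of $Y'$.

Let $y\in S$ and let $u\prec y$ have class $\ell$. If $x\in S'$ and
$r^*_\ell(x)\ge r^*_\ell(y)$, then $x$ has an ancestor $u'$ of class $\ell$
with $r_{u'}\ge r_u$. The cell $A(x,r_u)$ lies below a single child of $u'$, so
its mass is at most $2^{-h_{u'}}\le1/t_{\ell+1}\le1/h_u$. Hence
\[
w(r_u,h_u)\ge\P\big(r^*_\ell(Y')\ge r^*_\ell(y)\big).
\]
Take $F$ from Lemma~\ref{kernel} and apply Lemma~\ref{metric} to $F/8$. We get
\[
2\Lambda+1\ge\frac1{16}\sum_\ell b_\ell\,
\P\big(r^*_\ell(Y')\ge r^*_\ell(Y)\big).
\]
Exchange the two trees and add the inequalities. For each $\ell$ the two
probabilities add up to at least one, and \eqref{two} follows.

Now take one packing tree, with root $u$. Apply \eqref{two} to the subtrees at
two children of $u$, with $\Delta=r_u$. This gives
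$\sum_\ell\min_ys_\ell(y)\le r_u\sqrt{h_u}+128\Lambda$. If $h_u=1$, the first
term is at most $2\Lambda$. Otherwise choose a leaf below each of $2^{h_u}$
children of $u$, and split these leaves into two halves. Each half forms a
packing tree with one internal node, with parameters $r_u$ and $h_u-1$. Then
\eqref{two} gives $r_u\sqrt{h_u-1}\le128\Lambda$.
\end{proof}

The value of a packing tree is $\min_y\sum_\ell s_\ell(y)$. It remains to
exchange the minimum and the sum. This can be done for very long blocks of
classes at once, and the factor $\log^{**}N$ is the number of blocks.

\begin{thm}
\label{finite}
There is a universal constant $C$ such that, for every $N\ge2$:
\begin{enumerate}
\item[(a)] every metric space $\KK$ with at most $N$ points satisfies
\[
C^{-1}\Lambda(\KK)\le\gamma(\KK)\le C\Lambda(\KK)\log^{**}N;
\]
\item[(b)] some ultrametric space $\KK$ with at most $N$ points satisfies
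\[
\gamma(\KK)\ge C^{-1}\Lambda(\KK)\log^{**}N>0 .
\]
\end{enumerate}
\end{thm}

\begin{proof}
(a) Assume $\diam\KK=1$, so that $\gamma\ge\frac12\sqrt{\log2}$ and
$\Lambda\ge1/2$. The first inequality is the usual chaining bound. By
Hoeffding's inequality, $W_n^{d'}(y)-W_n^{d'}(y')$ is subgaussian with
parameter $2d(y,y')$. The expected maximum of these increments is then at most
$C\gamma$ (Ledoux and Talagrand, 1991, Chapter 11). Also
$\E|W_n^{d'}(y)|\le1$ for each $y$. We prove the second inequality in three
steps.

\smallskip
\emph{Step 1: large nodes.} Take a packing tree of value at least $\gamma/C$. A
node of depth $i$ has $r_u\le2^{-i}$. Call $u$ \emph{large} if
$\lfloor h_u/2\rfloor\ge\max\{t_4,1/r_u\}$. Every other node has
$r_u\sqrt{h_u}\le C\sqrt{r_u}$, so these nodes contribute at most $C$ along any
path. At the large nodes replace $h_u$ by $\lfloor h_u/2\rfloor$; from now on
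classes refer to the new parameters. A large node then has
$h_u\ge\max\{t_4,1/r_u\}$ and at least $4^{h_u}$ children. For every leaf $y$,
\begin{equation}
\label{large}
\gamma\le C+C\sum_{u\prec y,\ u\ \mathrm{large}}r_u\sqrt{h_u}.
\end{equation}

\smallskip
\emph{Step 2: one block.} Fix $L\ge4$ and let $q=t_{L-1}\ge16$. Call a node
\emph{active} if it is large and its class belongs to $J=\{L,\dots,L+q-1\}$.
For $\ell\in J$ let $\tilde s_\ell(y)$ be the part of $s_\ell(y)$ that comes
from large nodes. Put $\beta=2C_1\Lambda$. We claim that the random leaf
satisfies
\begin{equation}
\label{block}
\P\Big(\sum_{\ell\in J}\tilde s_\ell(Y)\ge2\beta\Big)\le2^{-q}.
\end{equation}
Consider the vectors $(b_\ell)_{\ell\in J}$ of nonnegative integer multiples of
$\beta/q$ with sum $\beta$. There are $\binom{2q-1}{q}\le4^q$ of them. Rounding
down shows that a leaf with $\sum_J\tilde s_\ell(y)\ge2\beta$ belongs to one of
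the sets
\[
E_b=\{y:\tilde s_\ell(y)\ge b_\ell\hbox{ for all }\ell\in J\}.
\]
So it suffices to prove $\P(Y\in E_b)\le8^{-q}$.

Call a leaf \emph{good} if it is in $E_b$. Call an active node $u$ good if at
least a fraction $2^{-h_u}$ of its children are good. Call any other internal
node good if it has a good child.

Suppose that the root is good. Starting from the root, keep all the good
children of an active node, and one good child of any other node. Each active
node that is kept retains at least $2^{h_u}$ children. Suppress the inactive
internal nodes. We obtain a packing tree with leaves in $E_b$, in which the
ancestors of a leaf are exactly its former active ancestors.
Lemma~\ref{homog} gives $\beta\le C_1\Lambda$, a contradiction.

So the root is not good. If $Y\in E_b$, the path to $Y$ must pass from a node
$u$ that is not good to a good child. Given that the path reaches such a $u$,
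this has probability at most $2^{-h_u}$ if $u$ is active, and zero otherwise.
An active node of depth $i$ has $h_u\ge\max\{2^q,2^i\}$. Therefore
\[
\P(Y\in E_b)\le\sum_{i\ge0}2^{-2^{q-1}-2^{i-1}}\le2^{1-2^{q-1}}\le8^{-q},
\]
which proves \eqref{block}.

\smallskip
\emph{Step 3: counting blocks.} Put $L_0=4$, $q_j=t_{L_j-1}$ and
$L_{j+1}=L_j+q_j$. The corresponding blocks cover the classes of all large
nodes. Since $\sum_j2^{-q_j}<1$, by \eqref{block} there is a leaf whose sum over
every block is less than $2\beta$. By induction, $L_j-1\ge\omega_j$. The class
of a node $u$ is at most $h_u\le N$. So block $j$ contains the class of a node
only if $\omega_j<N$, that is, only if $j<\log^{**}N$. Now \eqref{large} gives
$\gamma\le C+C\Lambda\log^{**}N$. Since $\Lambda\ge1/2$, (a) follows.

\medskip
(b) Construct the space $\UU$ of Section~\ref{s5} with $c_u=1$ for all $u$. For
$D\ge1$ let $\UU_D$ be the set of points $y_u$ with $u$ of depth $D$. The
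argument for \eqref{gammalow}, stopped at depth $D$, gives
$\gamma(\UU_D)\ge\frac12\sqrt{\log2}\,D$. A distance $d'\in\DD_1$ on $\UU_D$ is
a $2$-Lipschitz kernel, and it extends to one on $\UU\times\UU$.
Lemma~\ref{tail} with $k=1$, together with $\E|\G_nd'(\cdot,y_1)|\le1$, gives
$\Lambda(\UU_D)\le C$.

It remains to count the points. Since $u\le M_u$ and $4M\le2^{2^M}$ for
integers $M\ge1$,
\[
M_{u+1}\le2^{2^{4M_u}}\le2^{2^{2^{2^{M_u}}}},
\qquad\hbox{and so}\qquad M_{u+1}\le t_{4u}.
\]
The number $N_D$ of nodes of depth at most $D$ satisfies $N_0=1$ and
$N_{D+1}=M_{N_D+1}\le t_{4N_D}$. As $4k\le t_k$ for $k\ge3$, induction gives
$N_D\le\omega_{2D+2}$. Let $j=\log^{**}N$. If $j\ge5$, take
$D=\lfloor(j-3)/2\rfloor$; then $\UU_D$ has at most $\omega_{j-1}<N$ points. If
$j\le4$, a space with two points will do.
\end{proof}

\section{Statistical applications}
\label{s7}

The test of Balding et al (2009) rejects the hypothesis $\nu=\nu_0$ when
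$\sqrt n\sup_y|g_n(y)-g_0(y)|$ exceeds a critical value that does not depend on
$n$. Here $g_0$ is the mean distance under $\nu_0$. If $z<m^{-3/2}$, the
statistic has a limit law under the hypothesis for every distance bi-Lipschitz
equivalent to \eqref{dist}. By Lemma~\ref{treemm} this remains true for all
weights $a_k=o(m^{-3k/2})$.

Suppose instead that $m^{-3/2}<z<1/m$, and let $\nu_0=\nu_p$ with $1/m<p<1$. By
Theorem~\ref{trees} there is a distance, within one percent of \eqref{dist} for
every pair of trees, for which any fixed critical value rejects the true
hypothesis with probability tending to one. The two-sample statistic behaves in
the same way, because its finite-dimensional limits are those of
$\sqrt2\,W^{d'}$. Critical values simulated for each sample size still give the
right level, but they tend to infinity with $n$.

\section{Final remarks}

The distances that violate the invariance principle are constructed for that
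purpose, and they are not of the additive form \eqref{dist}. They show what a
proof must use. For $z\ge m^{-3/2}$, no argument that depends only on the
bi-Lipschitz class of the distance can give the invariance principle for trees.
More generally, among compact spaces of dimension larger than two, any
bi-Lipschitz invariant hypothesis that gives the principle for all laws implies
the majorizing measure condition.

We have not characterized robustness for the spaces of dimension at most two
that carry no thick law. Theorem~\ref{counter} shows that the answer is neither
\eqref{mm} nor the finiteness of $\gamma$. Theorem~\ref{finite} shows that on
finite spaces any functional equivalent to $\Lambda$ agrees with $\gamma$ up to
a factor of order $\log^{**}N$, and not up to a smaller one.

\end{document}
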